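# On Flow Allocation with Rate Adaptation in Rings with Chords

Claude

*Autonomous unpublished manuscript*

**Index Terms:** Green networking, flow allocation, rate adaptation, ring networks, hardness of approximation.

## Abstract

In the Multi-session Flow Allocation with Rate Adaptation Problem (MF-RAP), traffic is split over given candidate paths so as to minimize a sum of step functions of the link loads. We ask which network topologies make this problem tractable. We first show that it is strongly NP-hard on the subdivisions of every connected graph with two or more cycles, for any fixed table of at least two link states and with at most two candidate paths per session. On a ring with three non-crossing chords, it is NP-hard to approximate within any constant smaller than the largest power ratio of consecutive states. This bound is tight for convex tables. We then solve the problem exactly in polynomial time on connected networks with at most one cycle, for arbitrary link-dependent tables. We also solve it exactly in polynomial time on rings with any fixed number of non-crossing chords, provided that every session with a choice of paths may use all of its paths. On such networks, the difficulty therefore comes from restricting the candidate paths.

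## I. Introduction

A link saves power when it runs at the lowest rate that can carry its load. Since only finitely many rates are available, its power is a step function of the load. Tang, Mumey, Xing and Johnson [1] formulated the resulting flow allocation problems. They gave a 2-approximation for one session with link-disjoint candidate paths, and an integer program and heuristics for the MF-RAP.

Their NP-hardness proof uses a session with many disjoint paths and a table of link states that grows with the input. Their test networks are quite different: links have four states, and the topologies are sparse. One of them, the Abilene backbone, is a ring with three non-crossing chords. It is natural to ask whether the MF-RAP remains hard on networks of this shape, where each session has only a few paths.

In this paper, we fix the shape of the network and let its links be subdivided into arbitrarily long chains of routers. Our contributions are the following.

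1) We classify all fixed connected topologies. With at most one cycle, the MF-RAP is solved exactly by at most $S$ minimum cut computations and one LP, where $S$ is the total number of link states (Theorem 3). With two or more cycles, it is strongly NP-hard for every fixed table with at least two states, even with at most two candidate paths per session (Theorem 1).

2) On a ring with three non-crossing chords, we show that it is NP-hard to beat the largest power ratio of consecutive states, even with at most two link-disjoint candidate paths per session (Theorem 2). A single LP attains this ratio for convex tables. For the table used in [1], the approximation threshold lies between 5.55 and 5.73.

3) On a ring with $r$ non-crossing chords, we give an exact algorithm with $S^{O(r^2)}$ polynomial-time iterations when every session has either one candidate path or all of its simple paths (Theorem 4).

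Section II reviews related work. Section III defines the model and proves the hardness results. Section IV presents the algorithms, and Section V concludes.

## II. Related Work

Minoux [2] surveyed exact methods for multicommodity flows with step costs. Wang *et al.* [3] showed that unsplittable routing with such costs has no constant approximation on general networks, and gave approximation algorithms when consecutive steps have bounded ratio. Relaxing a piecewise linear cost to its convex envelope is standard [4].

On rings, Schrijver, Seymour and Winkler [5] studied the maximum load, Nong, Yuan and Lin [6] the maximum weighted load, and Shepherd and Zhang [7] linear costs. Recent work on outerplanar networks concerns unsplittable routing within given capacities [8]. By the Okamura–Seymour theorem [9], feasibility on a ring is described by inequalities on pairs of links. The general technique for two-variable inequalities [10] then gives a 2-approximation for step costs. Monotone systems of such inequalities can be optimized exactly [11].

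Our ring algorithm guesses an extremal pair, after which the remaining conflicts are bipartite. Clark, Colbourn and Johnson [12] used this idea to find cliques in unit disk graphs, and a polynomial clique algorithm has also been reported for disks in convex position (see [13]). Lemma 1 adapts the proof of Fluschnik *et al.* [14] that length-bounded cut is NP-hard on planar graphs. Theorem 2 uses the familiar encoding of a covering problem as a fixed-charge flow.

This work differs from the above in three respects. 1) Our algorithms are exact for arbitrary step costs and exceed no capacity. 2) Our hardness results hold with both the topology, up to subdivision, and the table fixed. 3) We separate prescribed candidate paths from unrestricted routing on the same networks. We are not aware of earlier results of these kinds.

## III. Problem Formulation

The network is a connected undirected graph. Each link $l$ has a *table* of states, with capacities $c_1<\dots<c_J$ and powers $w_1<\dots<w_J$. Its power $\mathcal W_l(f_l)$ is that of the lowest state whose capacity is at least its load $f_l$, counted over both directions. Loads above $c_J$ are infeasible. Let $S$ be the number of states, summed over all links.

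*Definition 1 (MF-RAP [1]):* Each session $k$ has two end nodes, a demand $d_k$, and a set $P_k$ of simple candidate paths. The task is to split every $d_k$ over $P_k$ so as to minimize $\sum_l\mathcal W_l(f_l)$.

A session with only one candidate path is *existing load*. The *incremental power* is the total power minus the power needed for the existing load alone.

Our algorithms allow a different table on every link. In the hardness results, all links share one fixed table with $J\ge2$ and positive rational entries.

### A. Computational Complexity

Both reductions use the following device. There are $K$ *main* sessions with two candidate paths each. Session $k$ has demand $2M\delta$. It sends $(M+x_k)\delta$ on its first path and $(M-x_k)\delta$ on its second, where $|x_k|\le M$. The load of link $l$ therefore differs from its load at $x=0$ by $\delta\Delta_l$, where the *deviation* $\Delta_l$ is a signed sum of the $x_k$.

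Put $c_0=0$ and $\delta=\min_i(c_i-c_{i-1})/(4KM)$. For $|\tau|\le2M$ and any state $j$, we can add existing load to $l$ so that its load is
$$c_j+\delta(\Delta_l-\tau).$$
This load, and the existing load alone, are closer to $c_j$ than any other $c_i$ is. We use three kinds of links.

- A *hard test* has $j=J$. It enforces $\Delta_l\le\tau$ and always consumes $w_J$.
- A *soft test* has $j<J$. It consumes $w_j$ if $\Delta_l\le\tau$, and $w_{j+1}$ otherwise.
- Any other link has no existing load and always consumes $w_1$.

We first need an auxiliary problem. A *leveled digraph* has linearly ordered levels $0,\dots,h$, with level $0$ equal to $\{s\}$ and level $h$ equal to $\{t\}$. Every arc goes from one level to the next, and no two arcs cross. Each arc has an integer length $\lambda$ and is either hard or soft. A potential $\pi$ *satisfies* an arc $(v,v')$ if $\pi(v')-\pi(v)\le\lambda(v,v')$.

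**Lemma 1:** It is NP-hard to decide whether some potential with $\pi(s)=\pi(t)=0$ satisfies all hard arcs and all but a given number of soft arcs. This holds with polynomially bounded lengths and $h$ divisible by 4.

*Proof:* By the theory of difference constraints, a set of arcs can be satisfied if and only if it contains no $s$–$t$ path of negative length. In that case, all potentials can be taken from an interval of length $\sum|\lambda|$.

Vertex cover is NP-hard on planar graphs of maximum degree three [15]. Such graphs have two-page book embeddings, computable in polynomial time [16]. That is, the vertices can be ordered $1,\dots,\nu$ and the edges divided into two *pages* so that no page contains edges $ij$ and $i'j'$ with $i<i'<j<j'$. Given a cover size $\kappa\le\nu$, build the following digraph.

- A spine $s=z_0,z_1,\dots,z_\nu$ consists of hard arcs of length 1. It is followed by a hard arc $(z_\nu,t)$ of length $-\kappa$.
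- For each page and each $i$, there is a path $z_{i-1},a_i,a_i',z_i$ of length-0 arcs. Only its middle arc is soft.
- For each edge $ij$ of that page with $i<j$, there is a hard *shortcut* $(a_i',a_j)$ of length $-\nu$.

We allow $2\kappa$ soft arcs to be deleted. Given a cover of size exactly $\kappa$, delete both soft arcs of each of its vertices. An $s$–$t$ path through the shortcut for $ij$ needs the soft arcs of both $i$ and $j$, so no shortcut is usable. Every remaining path uses at least $\kappa$ spine arcs and has nonnegative length.

Conversely, suppose that at most $2\kappa$ deletions destroy all negative paths. Let $F$ be the set of vertices that lose both soft arcs. Some surviving path has length $|F|-\kappa$. Hence $|F|=\kappa$ and nothing else is deleted. An uncovered edge would give a negative path through its shortcut, so $F$ is a cover.

Finally, draw $z_i$ at abscissa $3i$, and $a_i,a_i'$ at $3i-2,3i-1$. Put one page above the spine and the other below, with the shortcuts drawn as semicircles. Put $t$ at a multiple of 4 beyond $3\nu$. This drawing is plane, and all arcs run from left to right. Subdivide the arcs at all integer abscissas, giving each length to the first piece. No soft arc is subdivided, and the result is leveled. ∎

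**Theorem 1:** Fix a table with $J\ge2$ and a connected graph $H$ with at least two cycles. The MF-RAP is strongly NP-hard on subdivisions of $H$, even with at most two candidate paths per session. If two cycles of $H$ share a node, the two paths can be taken to be link-disjoint.

*Proof:* The graph $H$ contains one of two subgraphs:

- (i) three internally disjoint paths between two nodes;
- (ii) two cycles that share exactly one node, or that are disjoint and joined by a path.

We use only this subgraph. Let $q=2$ in case (i) and $q=4$ in case (ii). Take an instance of Lemma 1 and put $M=\sum|\lambda|$.

*Sessions.* For each residue $a$ modulo $q$, list the nodes whose level is congruent to $a$. Order them by level and then by the order within the level. If $a\ne0$, add an isolated dummy node at both ends. Write the list as $v^a_0,\dots,v^a_{n_a}$. The list for $a=0$ runs from $s$ to $t$.

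Create main sessions $(a,1),\dots,(a,n_a)$, forming *class* $a$, and define
$$\pi(v^a_i)=\sum_{i'\le i}x_{a,i'},\qquad T_a=\pi(v^a_{n_a}).$$

*Lines.* Line $a$ is a chain that carries one end node of every session of classes $a$ and $a+1$, each class in index order. Since arcs do not cross, the pairs $(i,i')$ with an arc $(v^a_i,v^{a+1}_{i'})$ form a chain in the product order. We can therefore interleave the two classes so that each such arc has a link preceded by exactly $i$ end nodes of class $a$ and $i'$ of class $a+1$. On this link we place the test $\Delta\le2\lambda$, hard or soft according to the arc.

We will choose the candidate paths so that, moving along a line, the deviation changes as follows:

$(\ast)$ At the end node of session $(a,i)$ on line $a-1$ it rises by $2x_{a,i}$. At the end node on line $a$ it falls by $2x_{a,i}$.

We will also force all $T_a$ to vanish. The deviation at the start of each line is a signed sum of the $T_a$, so it is then zero. By $(\ast)$, the link for arc $(v,v')$ has deviation $2(\pi(v')-\pi(v))$.

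*Case (i).* One of the three paths contains line 0, then a middle link, then line 1. Call the other two paths $R_0$ and $R_1$. A session of class $a$ goes either directly or around through $R_a$. The direct path is first for class 1 and second for class 0, which gives $(\ast)$.

The deviations on $R_0$, on $R_1$ and on the middle link are $T_0$, $-T_1$ and $T_1-T_0$. They sum to zero, so hard tests $\Delta\le0$ on all three are equivalent to $T_0=T_1=0$.

*Case (ii).* Traverse each cycle from its attachment node. The first contains line 0 and then line 1. The second contains line 3 and then line 2. Classes 1 and 3 use the two arcs of their own cycle. A session of class 0 or 2 has two routes to the attachment node in each cycle. Pair these routes into two paths so that $(\ast)$ holds.

The deviations before, between and after the two lines are as follows.

| Cycle | Before | Between | After |
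|---|---|---|---|
| First | $T_0-T_1-T_2$ | $-T_0+T_1-T_2$ | $-T_0-T_1+T_2$ |
| Second | $-T_0+T_3+T_2$ | $T_0-T_3+T_2$ | $T_0+T_3-T_2$ |

Put a hard test $\Delta\le0$ at all six places. Adding adjacent entries gives $T_0,T_2\ge0$ from the first row and $T_0,T_2\le0$ from the second. Then $T_1=T_3=0$ as well.

In both cases, feasible allocations give potentials with $\pi(s)=\pi(t)=0$ that satisfy the hard arcs. Conversely, the bounded potentials in Lemma 1 give allocations with $|x_{a,i}|\le M$. Taking $j=1$ in the soft tests, the power is a constant plus $w_2-w_1$ times the number of violated soft arcs. After scaling, all numbers are polynomially bounded integers.

The two paths of a session can share links only on a path joining two disjoint cycles. This subcase is not needed when two cycles of $H$ meet. ∎

### B. Hardness of Approximation

Let $\widehat{\mathcal W}$ be the largest convex function below $\mathcal W$ on $[0,c_J]$, and define
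$$\rho=\max_{j<J}\frac{w_{j+1}}{w_j},\qquad \hat\rho=\max_{j<J}\frac{w_{j+1}}{\widehat{\mathcal W}(c_j)}.$$
The function $\widehat{\mathcal W}$ is nondecreasing, so $\widehat{\mathcal W}\le\mathcal W\le\hat\rho\,\widehat{\mathcal W}$. Minimizing $\sum_l\widehat{\mathcal W}(f_l)$ is an LP, and it gives a $\hat\rho$-approximation on every network. Call the table *convex* if the points $(c_j,w_j)$ lie on a convex curve. In that case $\hat\rho=\rho$.

**Theorem 2:** Fix a table with $J\ge2$. Consider rings with three non-crossing chords, where each session has one candidate path or two link-disjoint ones. It is NP-hard to approximate the total power within any constant smaller than $\rho$. It is also NP-hard to approximate the incremental power within any constant.

*Proof:* The reduction of Dinur, Guruswami, Khot and Regev [17] shows the following for every $\epsilon>0$. Given a hypergraph with vertex weights $\omega_1,\dots,\omega_\nu$ of total 1, it is NP-hard to distinguish a vertex cover of weight at most $\epsilon$ from the case in which every cover weighs at least $1-\epsilon$. Number the hyperedges $1,\dots,\mu$, and put $M=\mu$ and $N=\max(\mu,\nu)+1$.

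*The network.* Take a ladder with rungs $u_bu_b'$ for $b=0,1,2,3$. Join $u_0$ to $u_0'$ by a long chain consisting of a left half, a middle link and a right half. The result is a ring whose chords are the first three rungs.

Each half is divided into blocks $z=0,\dots,2N^2$. A main session of *type* $b$ has its source in a left block $z$ and its destination in the right block $z+\theta_b$, where
$$(\theta_0,\theta_1,\theta_2,\theta_3)=(0,1,N,N^2).$$
Its first path goes around through rung $b$, and its second path is direct. Let $T_b$ be the sum of $x_k$ over type $b$.

The deviation is $T_b$ on rung $b$ and $-\sum_bT_b$ on the middle link. Hard tests $\Delta\le0$ on these five links force all $T_b=0$. A link in the left half then has deviation $-2\sum x_k$, summed over the sources before it. A link in the right half has deviation $2\sum x_k$, summed over the destinations before it.

Place a hard test $\Delta\le0$ after every block. The deviations of these tests sum to $-2\sum_b\theta_bT_b=0$, so every one of them is zero. Consequently,

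$(\ast\ast)$ the variables $x_k$ sum to zero within every left block and within every right block.

Conversely, $(\ast\ast)$ and $T_0=\dots=T_3=0$ imply that all these tests are passed.

*Simulating a grid.* Identify a point $(\alpha,\beta,\gamma)\in\{0,\dots,N-1\}^2\times\{0,1\}$ with the block number $\alpha+N\beta+N^2\gamma$. Create a type 0 session at every point. For each edge of a chosen subgraph of this three-dimensional grid, oriented in the increasing direction, create a session from the left block of its tail to the right block of its head. Its type is 1, 2 or 3 according to its direction.

Regard $x_k$ as a signed flow on that edge. By $(\ast\ast)$, the inflow and outflow at a point both equal the negative of its type 0 variable. Thus $x$ is a circulation.

Conversely, a circulation determines type 0 variables that satisfy $(\ast\ast)$. It has zero net displacement in each coordinate, so $T_1=T_2=T_3=0$. Summing $(\ast\ast)$ over the left blocks then gives $T_0=0$.

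To test an upper bound on an edge, put its destination first in its block and place a test directly after it, where $\Delta=2x_k$. To test a lower bound, do the same with its source, where $\Delta=-2x_k$. This is possible as long as the edges with upper bounds have distinct heads and the edges with lower bounds have distinct tails.

*Encoding the hypergraph.* Choose the following grid paths and edges.

- For each vertex $i$, a *row* runs from $(0,i,0)$ to $(\mu,i,0)$. Its first edge has the soft test $x\le0$.
- For each hyperedge $e$, a *column* runs from $(e,0,1)$ to $(e,\nu,1)$. Its first edge has the hard test $x\le-1$.
- For each $i\in e$, a *connector* runs from $(e,i,0)$ to $(e,i,1)$. It has the hard test $x\ge0$.
- Untested paths run from $(0,0,0)$ to $(0,\nu,0)$ and from $(0,0,1)$ to $(\mu,0,1)$. An untested edge joins $(0,0,0)$ to $(0,0,1)$.

The required heads and tails are distinct.

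In a feasible circulation, column $e$ discharges at least one unit through its first edge. Hence some connector from a row $i\in e$ carries positive flow. All connectors carry flow out of the rows, so the first edge of row $i$ carries positive flow and fails its test. The rows that fail therefore form a vertex cover.

Conversely, given a cover, choose a covering vertex $i$ for each $e$ and send one unit around the cycle
$$(0,0,0)\to(0,i,0)\to(e,i,0)\to(e,i,1)\to(e,0,1)\to(0,0,1)\to(0,0,0).$$
All variables satisfy $|x_k|\le M$, and only rows of the cover fail.

*The gap.* Let $m_0$ be the current number of links and put $\Lambda=\lceil(m_0+\nu)/\epsilon\rceil$. Choose $j$ with $w_{j+1}/w_j=\rho$. Replace the soft test of row $i$ by $\lceil\Lambda\omega_i\rceil$ copies in series, all at state $j$.

A cover of weight at most $\epsilon$ gives total power at most $\Lambda(w_j+O(\epsilon))$ and incremental power $O(\epsilon\Lambda)$. In the other case, the total power is at least $\Lambda(w_{j+1}-O(\epsilon))$, and the incremental power is at least $(1-\epsilon)\Lambda(w_{j+1}-w_j)$. The hidden constants depend only on the table, so both claims follow by taking $\epsilon$ small. ∎

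For convex tables, the LP therefore has the best possible constant ratio unless P = NP. The table in [1] has capacities 10, 100, 1000 and 10000 Mbps and powers 0.84, 0.96, 1.8 and 10 W. It is not convex, but $\rho=10/1.8>5.55$ and $\hat\rho=10/1.7477\ldots<5.73$.

## IV. Proposed Flow Allocation Algorithms

In this section, the network is a ring with $r\ge0$ non-crossing chords. We subtract the existing load from the capacities and discard states whose capacity becomes negative. Every remaining session may use all of its simple paths. It suffices to choose the link states, since an allocation within given feasible capacities can be found by an LP.

The end nodes of the chords divide the ring into at most $2r$ *chains*. If $r=0$, the whole ring counts as one chain. Removing ring links $e$ and $f$ divides the ring into two parts. Let $D(e,f)$ be the total demand between these parts and $Q(e,f)$ the total capacity of the chords between them. Both are zero when $e=f$. Note that $Q(e,f)$ depends only on the chains of $e$ and $f$.

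For capacities $C$, define the *slack*
$$\sigma(e,f)=C_e+C_f+Q(e,f)-D(e,f).$$

The Okamura–Seymour theorem [9] states that, in a planar network with all end nodes of sessions on one face, the demands are routable if and only if every cut has capacity at least the demand across it. It is enough to check cuts with both sides connected, and here such sides are intervals of the ring. Hence $C$ is feasible exactly when $\sigma(e,f)\ge0$ for all $e$ and $f$. The case $e=f$ says that $C_e\ge0$.

Call $\{a,b\}$ *tight* if $\sigma(a,b)=0$, allowing $a=b$. A pair $\{e,f\}$ disjoint from $\{a,b\}$ *crosses* it if $a\ne b$ and $e,f$ lie on different arcs between $a$ and $b$.

**Lemma 2:** Let $\{a,b\}$ be tight, and suppose that all slacks involving $a$ or $b$ are nonnegative. Suppose that $e,f\notin\{a,b\}$, that $\{e,f\}$ does not cross $\{a,b\}$, and that $e$ is on the chain of $a$. Then $\sigma(e,f)\ge0$.

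*Proof:* Write $\{e,f\}=\{x,y\}$ so that $a,x,y,b$ occur in this order around the ring. We use the standard crossing inequality
$$D(a,y)+D(x,b)\ge D(x,y)+D(a,b).$$
To verify it, note that the end nodes of a session split the four links into two cyclic intervals. A split into one and three links contributes the demand once to each side. A split into two and two contributes it twice on the left and at most twice on the right. A trivial split contributes nothing.

The chain of $a$ contains one of the two arcs from $a$ to $e$. It therefore contains $x$, or it contains both $y$ and $b$. In either case,
$$Q(a,y)+Q(x,b)=Q(x,y)+Q(a,b).$$
It follows that $\sigma(x,y)=\sigma(x,y)+\sigma(a,b)\ge\sigma(a,y)+\sigma(x,b)\ge0$. ∎

The next lemma is a standard reduction (see [11]).

**Lemma 3:** Suppose that capacities are subject to individual lower bounds, and to lower bounds on $C_e+C_f$ for pairs $\{e,f\}$ that form a bipartite graph. One minimum cut computation on $O(S)$ nodes finds the cheapest feasible states or shows that none exist.

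*Proof:* Let the Boolean variable $y_{e,j}$ mean that $e$ is in state $j$ or higher. It costs the power increment of state $j$, and $y_{e,j+1}$ implies $y_{e,j}$. The variable for the lowest state is true, and the one beyond the top state is false. Individual lower bounds fix further variables.

Each pair of states $(i,j)$ that violates the bound on $C_e+C_f$ gives the clause $y_{e,i+1}\vee y_{f,j+1}$. After we complement the variables on one side of the bipartition, every clause is an implication. This is a minimum-weight closure problem, which reduces to a minimum cut [18]. ∎

### A. Proposed Algorithm for a Ring

Optimal states need not have a tight pair, since capacities come from discrete tables. The idea is to let one link take an artificial capacity that makes a pair tight. Only a few such values need to be tried.

**Algorithm 1** MF-RAP-Ring

> **Step 1** Compute $D$ and fix a link $a$.
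>
> **Step 2** Consider the following guesses. One guess is $b=a$ and $C_a=0$. The others choose a link $b\ne a$ and one of its states, let $C_b$ be that state's capacity, and put $C_a=D(a,b)-C_b$.
>
> **Step 3** For each guess with $C_a$ between 0 and the top capacity of $a$, give $a$ the lowest state that covers $C_a$. Use Lemma 3 to choose the other states, requiring nonnegative slack for the pairs that meet or cross $\{a,b\}$.
>
> **Step 4** Return the cheapest solution found, or report infeasibility.

**Theorem 3:** On a connected network with at most one cycle, the MF-RAP with arbitrary candidate sets and link-dependent tables is solved exactly in polynomial time. The algorithm uses at most $S$ minimum cut computations and one LP.

*Proof:* Links outside the cycle have fixed loads. A session with two candidate paths chooses between the two arcs joining a pair of nodes of the cycle. Every other session is existing load. It therefore suffices to analyze Algorithm 1 on a ring.

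There are at most $S$ guesses. For each one, the pairs crossing $\{a,b\}$ form a bipartite graph, and the constraints involving $a$ or $b$ are individual lower bounds on the other links. So Lemma 3 applies. By Lemma 2, all omitted constraints hold, and every solution found is feasible.

Now take the capacities of an optimal solution, and lower $C_a$ as far as feasibility permits. Then either $C_a=0$ or $C_a=D(a,b)-C_b$ for some $b\ne a$. This is one of the guesses. For it, the power of $a$ has not increased, and the optimal states of the other links satisfy all imposed constraints. Hence the algorithm finds an optimum. ∎

Theorems 1 and 3 together classify all fixed connected topologies.

### B. Proposed Algorithm for a Ring with Chords

With chords, one tight pair no longer makes the remaining constraints bipartite. We show that $O(r^2)$ suitably chosen pairs do.

Let $\mathcal A$ be a set of pairs of ring links, called *anchors*, and let $Z$ be the set of links occurring in them. A pair of distinct ring links $e,f\notin Z$ is *live* if it crosses every anchor that has a link on the chain of $e$ or on the chain of $f$. By Lemma 2, suppose that the anchors are tight and that all slacks involving $Z$ are nonnegative. Then only the live pairs remain to be checked.

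**Lemma 4:** Let $r\ge1$, and let $C$ be feasible capacities for which every ring link belongs to a tight pair. There is a set of at most $8r^2$ tight anchors whose live pairs form a bipartite graph.

*Proof:* Order each chain clockwise, and choose anchors as follows.

- For each ordered pair $(X,Y)$ of distinct chains joined by a tight pair, choose two such tight pairs. One has its link in $X$ as early as possible, and the other as late as possible.
- For each chain containing a tight pair, write its tight pairs as $a\le b$. Choose one with $a$ as late as possible and one with $b$ as early as possible.

This gives at most $2(2r)^2$ anchors.

Let $e\notin Z$ lie on chain $X$. Fix a tight pair $\{e,e'\}$, and let $Y(e)$ be the chain of $e'$. We claim that every live partner $f$ of $e$ lies on $Y(e)$.

First suppose that $Y(e)\ne X$. There are anchors $\{a,b\}$ and $\{a',b'\}$ with $a<e<a'$ on $X$ and $b,b'\in Y(e)$. Crossing the first puts $f$ on the clockwise arc from $b$ to $a$. Crossing the second puts $f$ on the clockwise arc from $a'$ to $b'$. The intersection of these open arcs lies between $b$ and $b'$ inside $Y(e)$.

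Next suppose that $Y(e)=X$. If $e\le e'$, the anchor in $X$ with the latest first link satisfies $e<a\le b$. Crossing it puts $f$ between $a$ and $b$, inside $X$. The case $e'\le e$ is symmetric. This proves the claim.

Apply the claim at both ends of every live pair. A component of the live graph that has an edge is then of one of two kinds. It may alternate between two distinct chains. Otherwise it lies within one chain that contains an anchor, and each of its pairs crosses that anchor. Both kinds are bipartite. ∎

The tight capacities in Lemma 4 need not be table values. The algorithm therefore guesses intervals for them and uses any point of the resulting polytope.

**Algorithm 2** MF-RAP-Chords

> **Step 1** Enumerate the states of the chords, and all sets of at most $8r^2$ anchors whose live graph is bipartite.
>
> **Step 2** For each $z\in Z$, enumerate a state, with capacity $U_z$, and a lower bound $L_z$. The lower bound is either 0 or $D(z,f)-Q(z,f)-c$, where $c$ is a capacity in the table of a ring link $f$.
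>
> **Step 3** By an LP, find values $L_z\le C_z\le U_z$ that make all anchors tight and all slacks within $Z$ nonnegative. Discard the guess if there are none.
>
> **Step 4** Use Lemma 3 to choose the states of the other ring links, requiring nonnegative slack for live pairs and for pairs meeting $Z$.
>
> **Step 5** Return the cheapest solution found, or report infeasibility.

**Theorem 4:** Consider a ring with $r\ge1$ non-crossing chords and link-dependent tables. If every session has either one candidate path or all of its simple paths, Algorithm 2 solves the MF-RAP exactly in $S^{O(r^2)}$ polynomial-time iterations.

*Proof:* Since $|Z|\le16r^2$, there are $S^{O(r^2)}$ guesses. Every solution found is feasible by Lemma 2, because its actual capacities $U_z$ are at least $C_z$.

Let $C^*$ be the capacities of an optimal solution. Lower the ring capacities one at a time, each as far as feasibility permits. A tight pair stays tight during this process. We obtain a feasible $C'\le C^*$ in which every ring link belongs to a tight pair.

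Consider the guess that uses the chord states of $C^*$, the anchors that Lemma 4 gives for $C'$, and
$$U_z=C^*_z,\qquad L_z=\max\Bigl\{0,\ \max_{f\notin Z}\bigl(D(z,f)-Q(z,f)-C^*_f\bigr)\Bigr\},$$
where $f$ ranges over ring links.

The restriction of $C'$ to $Z$ is feasible in Step 3, so that step returns some point. Whichever point it returns, the bounds $L_z$ make it compatible with the capacities $C_f^*$ outside $Z$. Those capacities also satisfy all live constraints. Step 4 therefore finds states that cost no more than the optimal ones. The chords and the links of $Z$ already have their optimal states, so the resulting solution is optimal. ∎

In the instances of Theorem 2, each main session has five simple paths and is offered two of them. If it is offered all five, Theorem 4 finds an exact optimum of the new instance in polynomial time.

## V. Conclusions

We classified the MF-RAP on subdivisions of fixed connected topologies. It is polynomial with at most one cycle and strongly NP-hard with two or more. On a ring with three non-crossing chords and a convex table, one LP gives the best constant ratio unless P = NP. Yet rings with any fixed number of non-crossing chords can be solved exactly when every session with a choice may use all of its paths.

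These are worst-case results, and we ran no simulations. In particular, the candidate paths in our reductions are prescribed rather than generated by a shortest path rule. The approximation threshold with one or two chords remains open, as does the gap between $\rho$ and $\hat\rho$ for nonconvex tables.
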